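\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:}\enskip}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}\enskip}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\huge\bf The Gram matrix of a\\[6pt] random quantum orbit}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Gram matrix of the first $K$ states of an orbit whose spectral measure is the circular $\beta$-ensemble on $N$ points with its Dirichlet weights. When $K/N$ has a positive limit, the eigenvalue distribution converges almost surely, and the limit is never a Marchenko--Pastur law. For $K=N$ and every $\beta>0$, we determine up to constants the mass of the limit near zero and, in probability, the size of each eigenvalue in the lower half of the spectrum. The exponent has a freezing transition at $\beta=2$, where the mass of $[0,x]$ is of order $x^{1/2}|\log x|^{-1/4}$. For $K=N$ and $\beta\ge2$, the rescaled smallest eigenvalues converge in law to the inverse squared singular values of a Cauchy transform between two Gaussian multiplicative chaos measures.
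\end{abstract}

\section{Introduction}

The spectrum of a Gram matrix shows how far a family of unit vectors is from being orthonormal. Its lower end counts the near linear dependences in the family. Fannes and Spincemaille~\cite{FS} used this to define the mutual affinity of $K$ probability measures on $N$ points. For independent measures, uniform on the simplex, and $K/N\to\tau$, they found a rescaled Marchenko--Pastur law.

Independent vectors came into this subject as a substitute for a harder object. De Cock, Fannes and Spincemaille~\cite{CFS} proposed to detect chaos in a finite quantum system, with unitary evolution $U$ and initial state $\psi$, through the spectrum of
\[
 G_K:=\big[\langle U^m\psi,U^n\psi\rangle\big]_{m,n=0,\ldots,K-1}.
\]
They solved the model in which the orbit is replaced by independent random vectors. This gives the Marchenko--Pastur law, and the spectra computed for the kicked top and the baker map resemble it~\cite{baker}.

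Here we keep the orbit, and model the chaotic evolution by a circular ensemble. The matrix $G_K$ depends only on the spectral measure $\mu=\sum_{j=1}^N\mu_j\delta_{z_j}$ of $U$ in the state $\psi$. For $\beta>0$, we give the points $z_j=e^{i\theta_j}$ and the probability vector $(\mu_j)$ the joint density
\begin{equation}\label{model}
 \mathrm{const}\cdot\prod_{j<l}|z_j-z_l|^\beta\,\prod_j\mu_j^{\beta/2-1}.
\end{equation}
For $\beta=2$ this is the law of $\mu$ when $U$ is Haar distributed and $\psi$ is any fixed unit vector. The weights are then uniform on the simplex, as in~\cite{FS}. The case $\beta=1$ is the circular orthogonal ensemble with a real $\psi$, and $\beta=4$ is the circular symplectic ensemble. All our results concern the model~(\ref{model}).

We shall see that the eigenvalue distribution has a limit $\nu_{\beta,\tau}$, which is never a Marchenko--Pastur law. Our main interest is the \emph{Heisenberg time} $K=N$, when the orbit has just exhausted the space available to it. Put $\gamma:=\sqrt{2/\beta}$ and
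\begin{equation}\label{kappa}
 (\kappa,\ell):=\begin{cases}
 (2\gamma^2,\ 0)&\text{if }\beta>2,\\
 (2,\ 1/2)&\text{if }\beta=2,\\
 (\gamma^2+2\gamma-1,\ 3\gamma/2)&\text{if }\beta<2.
 \end{cases}
\end{equation}
We prove that
\begin{equation}\label{edge}
 \nu_{\beta,1}([0,x])\asymp\big(x\,|\log x|^{-\ell}\big)^{1/\kappa}\qquad(x\to0),
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. We also find the order of the $k$th smallest eigenvalue, uniformly in $k\le N/2$.

The Marchenko--Pastur law gives $[0,x]$ a mass of order $x^{1/2}$. For the orthogonal, unitary and symplectic ensembles, the exponent $1/\kappa$ equals $1/(1+2\sqrt2)$, $1/2$ and $1$. The lower end of the spectrum therefore detects the symmetry class. The Haar unitary sits exactly at the transition in~(\ref{kappa}), and it misses the Marchenko--Pastur behaviour by a factor $|\log x|^{1/4}$. Its smallest eigenvalue is of order $\sqrt{\log N}/N^2$, against $1/N^2$ for independent Gaussian vectors~\cite{Ed}. For $\beta\ge2$ we identify the joint limit law of the smallest eigenvalues. For $\beta<2$ we obtain their order but no limit law.

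The closest earlier work on this kind of spectrum concerns Vandermonde matrices with independent nodes. There the limiting moments are known~\cite{RD}, and the smallest singular value is at most $Ne^{-c\sqrt N}$ with high probability~\cite{TW}. The model~(\ref{model}) is used in~\cite{MGG} to study the spreading of a state along the orthonormalised orbit, and the excess of systems of exponentials with the corresponding frequencies is studied in~\cite{BSZ}. Similar frozen exponents are predicted for Dirac fermions in a random vector potential~\cite{HL,MDH}.

Our tools are the Verblunsky coefficients of Killip and Nenciu~\cite{KN} and their link with a Gaussian field, developed in~\cite{CMN,CN,LN}. The link between bases of exponentials and weighted Hilbert transforms, which underlies our limit theorem, goes back to Pavlov~\cite{Pav}.

There are three further sections. Section~\ref{s:as} introduces the orthogonal polynomials and constructs $\nu_{\beta,\tau}$ in Theorem~\ref{t:as}. Section~\ref{s:small} contains the main estimate, Theorem~\ref{t:small}. The limit law is Theorem~\ref{t:law} in Section~\ref{s:law}.

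\section{Almost sure convergence}\label{s:as}

We write $\oint$ for the average over $\theta\in[0,2\pi)$ and $\av{w}_I$ for the average of $w$ over an arc $I$. Constants $c,C$ may depend on $\beta$, $\tau$ and fixed exponents, but not on $N$ or $k$. Polynomials carry the norm $\|f\|^2=\oint|f(e^{i\theta})|^2$. For a measure $w$ on the circle, $T_K(w)$ is the operator of the form $f\mapsto\int|f|^2\rd w$ on the polynomials of degree less than $K$. A function $w$ stands for the measure $w\,\rd\theta/2\pi$. Thus $G_K=T_K(\mu)$.

\begin{theorem}\label{t:as}
Let $\beta,\tau>0$ and $K/N\to\tau$. The empirical eigenvalue distribution of $G_K$ converges weakly, in expectation and with probability $1$, to a non-random probability measure $\nu_{\beta,\tau}$. This measure has unbounded support, so it is not a rescaled Marchenko--Pastur law. If $\tau<1$, all its negative moments are finite.
\end{theorem}

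We first recall some facts from~\cite{Sim}. The monic orthogonal polynomials $\Phi_n$ of $\mu$ and their reversals $\Phi_n^*(z)=z^n\overline{\Phi_n(1/\bar z)}$ satisfy
\[
 \binom{\Phi_{n+1}}{\Phi^*_{n+1}}=\M_{\alpha_n}\binom{\Phi_n}{\Phi_n^*},\qquad
 \M_\alpha:=\begin{pmatrix}z&-\bar\alpha\\-\alpha z&1\end{pmatrix},\qquad\Phi_0=1.
\]
The \emph{Verblunsky coefficients} $\alpha_0,\ldots,\alpha_{N-2}$ lie in the open disc, and $|\alpha_{N-1}|=1$. For $n<N$, the polynomial $\Phi_n^*$ has no zero in the closed disc. There $|\Phi_n|\le|\Phi_n^*|$, with equality on the circle.

The orthonormal polynomials are $\varphi_n=\Phi_n\prod_{m<n}(1-|\alpha_m|^2)^{-1/2}$. For $K\le N$,
\begin{equation}\label{inverse}
 G_K^{-1}=\sum_{n<K}|\varphi_n\rangle\langle\varphi_n|,\qquad G_K=T_K(|\varphi_{K-1}|^{-2}).
\end{equation}
Let $f_1,\ldots,f_K$ be an orthonormal eigenbasis of $G_K$. Then $\sum|f_i|^2=K$ on the circle, and Jensen's inequality for the densities $|f_i|^2$ gives
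\begin{equation}\label{jensen}
 \Tr G_K^{-q}\le K\oint|\varphi_{K-1}|^{2q}\qquad(q>0\text{ or }q\le-1).
\end{equation}
These facts hold for any choice of the coefficients.

Let $a_1,a_2,\ldots$ be independent and rotation invariant, with $\P(|a_j|^2>x)=(1-x)^{j/\gamma^2}$ on $[0,1]$. Let $\eta$ be independent of them and uniform on the circle. By the theorem of Killip and Nenciu~\cite{KN}, the measure with coefficients
\begin{equation}\label{coupling}
 \alpha_n=-\eta\,\overline{a_{N-1-n}}\quad(n\le N-2),\qquad\alpha_{N-1}=\eta
\end{equation}
has the law~(\ref{model}). With $t=j/\gamma^2$, a Beta integral gives
\begin{equation}\label{mom}
 \E\frac{|1-a_j|^{2q}}{(1-|a_j|^2)^{q'}}
 =\frac{t\,\Gamma(t-q')\Gamma(t-q'+1+2q)}{\Gamma(t-q'+1+q)^2}
 =1+\frac{\gamma^2(q^2+q')}{j}+O(j^{-2})
\end{equation}
whenever the arguments of $\Gamma$ are positive. By rotation invariance, $|\varphi_n(e^{i\theta})|$ has the law of $\prod_{j=N-n}^{N-1}|1-a_j|(1-|a_j|^2)^{-1/2}$. Its moments can therefore be read from~(\ref{mom}).

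\medskip
\begin{proofof}{Theorem~\ref{t:as}}
Write $\mu_j=x_j/(NS)$, where the $x_j$ are independent Gamma variables with shape $\beta/2$ and mean one, and $S=\sum x_j/N$. The variable $S$ is independent of $\mu$. The non-zero eigenvalues of $SG_K$ are those of the real symmetric matrix
\[
 H_{jl}=\frac{\sqrt{x_jx_l}}N\,\Delta(\theta_j-\theta_l),\qquad\Delta(t)=\frac{\sin(Kt/2)}{\sin(t/2)}.
\]
We have $\Tr G_K=K$, and $\P(|S-1|>\delta)$ decays exponentially. So it suffices to treat $Y=N^{-1}\Tr f(H)$ for smooth $f$ with compact support.

Cut the circle into $N$ equal arcs $I$ and put $X_I=\sum_{\theta_j\in I}x_j$. For $n=\lfloor N/2\rfloor$, (\ref{jensen}) and~(\ref{mom}) give $\E\Tr G_n^2\le CN$. On the other hand $\Tr G_n^2\ge cN^2\sum_I\mu(I)^2$. Hence $\E X_I^2\le C$. If $d(I,I')$ is the cyclic distance between the indices of two arcs, it follows that
\begin{equation}\label{HS}
 \E\sum_{\theta_j\in I,\ \theta_l\in I'}H_{jl}^2\le\frac{C}{(1+d(I,I'))^2}.
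\end{equation}

Group the arcs into blocks of $L\ge2$ consecutive ones, the last block possibly shorter. Delete the entries of $H$ between different blocks. By~(\ref{HS}) and the Hoffman--Wielandt inequality, this changes $\E Y$ by at most $C\|f'\|_\infty(\log L/L)^{1/2}$ for $N\ge L$.

The point process $\{N\theta_j\}$ converges in law to a stationary process~\cite{KS}, and the number of points in a block is bounded in $L^2$. The expected contribution of one block therefore converges. Letting $N\to\infty$ and then $L\to\infty$, we see that $\E Y$ converges. This defines $\nu_{\beta,\tau}$. Since $\E\Tr H^2\le CN$ by~(\ref{HS}), it is a probability measure with mean one.

We now bound the fluctuations of $Y$. After a rotation and a relabelling, $0=\theta_1<\cdots<\theta_N<2\pi$. On this simplex the angles have a density $e^{-V}$ with
\[
 V''(v,v)=\frac\beta4\sum_{j<l}\frac{(v_j-v_l)^2}{\sin^2((\theta_j-\theta_l)/2)}\qquad(v_1=0).
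\]
The derivative of $Y$ in the direction $v$ is
\[
 \frac2{N^2}\sum_{j<l}f'(H)_{jl}\sqrt{x_jx_l}\,\Delta'(\theta_j-\theta_l)(v_j-v_l).
\]
As $|\Delta'(t)\sin(t/2)|\le K$, its square is at most $\Xi\,V''(v,v)$, where $\Xi=C\|f'\|_\infty^2N^{-2}\sum x_j^2$.

Put $\bar Y=Y-\E(Y|x)$. The Brascamp--Lieb inequality~\cite{BL} bounds the variance of a function $h$ by $\E\langle\nabla h,(V'')^{-1}\nabla h\rangle$. Applied to $\bar Y$ and to $\bar Y^2$, it gives $\E(\bar Y^4|x)\le5\Xi^2$. Thus $\E\bar Y^4=O(N^{-2})$.

Changing one $x_j$ perturbs $H$ by rank at most two, so it changes $\E(Y|x)$ by $O(1/N)$. By the bounded differences inequality, $\P(|Y-\E Y|>\delta)$ is summable in $N$. The Borel--Cantelli lemma gives almost sure convergence, for any coupling of the different $N$.

By concavity, $\Tr\min(H,t)\le\sum_j\min(H_{jj},t)$. Hence, for every $t>0$,
\[
 \int\min(x,t)\,\rd\nu_{\beta,\tau}\le\tau^{-1}\E\min(\tau x_1,t)<1 .
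\]
Since the mean is one, the support is unbounded. Finally, for $\tau<1$ and $q>0$, (\ref{jensen}) and~(\ref{mom}) give $\int x^{-q}\rd\nu_{\beta,\tau}\le(1-\tau)^{-\gamma^2q(q+1)}$.
\end{proofof}

For $\beta=2$ and $K<N$, (\ref{inverse}) and~(\ref{mom}) give $\E\Tr G_K^{-1}=K(N-1)/(N-K)$. This is exactly the value for independent uniform unit vectors, although the two limit laws differ.

\section{The small eigenvalues}\label{s:small}

From now on $K=N$, and $\lambda_1\le\cdots\le\lambda_N$ are the eigenvalues of $G:=G_N$. For $L\ge1$, put
\[
 A(L):=L^\kappa(1+\log L)^{-\ell},\qquad\Omega(L):=L^{-\gamma^2}A(L),\qquad p_*:=\max(\gamma^{-1},\gamma^{-2}).
\]
Note that $p_*>1/\kappa$. For every $\kappa'<\kappa$ we have
\begin{equation}\label{reg}
 c\,t^{\kappa'}\le A(tL)/A(L)\le t^\kappa\qquad(t,L\ge1).
\end{equation}
A family of positive random variables is called \emph{of order one} if their logarithms are tight.

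\begin{theorem}\label{t:small}
Let $\beta>0$. For every $\epsilon>0$ there is a $C$ such that, for all $N$ and all $1\le k\le N/2$,
\[
 \P\big(C^{-1}\le A(N/k)\,\lambda_k\le C\big)\ge1-\epsilon .
\]
Moreover, $\nu_{\beta,1}$ satisfies~(\ref{edge}).
\end{theorem}

The idea is as follows. In~(\ref{inverse}), the polynomials $\varphi_{N-j}$ with $k<j\le2k$ form an operator of rank $k$. It behaves like a diagonal matrix whose entries are the averages of $|\varphi_{N-k}|^2$ over arcs of length about $1/k$. These averages are comparable to partition functions of a log-correlated Gaussian field, and these freeze at $\gamma=1$.

We need four lemmas. The first combines known results.

\begin{lemma}\label{l:gauss}
Let $L\ge1$, and let $X$ be a continuous centred Gaussian process on $[0,1]$ with
\[
 \big|\E X(u)X(v)+\log(|u-v|+1/L)\big|\le C_0 .
\]
Put $Z=\int_0^1e^{\sqrt2\gamma X(u)}\rd u$. For fixed $C_0$, the variables $Z/\Omega(L)$ are of order one, and they are bounded in $L^p$ for $0<p<p_*$.
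\end{lemma}

\begin{proof}
Suppose that the covariance of one process is at most that of another plus a constant. Normalise both exponentials to mean one, and call their integrals $\hat Z$ and $\hat Z'$. Kahane's inequality~\cite{Kah} gives $\E h(\hat Z)\le\E h(\xi\hat Z')$ for convex $h$, where $\xi$ is an independent log-normal variable with fixed law. All normalisations below are comparable to $L^{\gamma^2}$.

Take first for $X'$ a star-scale invariant field with a smooth, compactly supported seed, cut off at scale $1/L$. Then $Z'/\Omega(L)$ converges in law to a strictly positive variable. This is proved in~\cite{Kah} for $\gamma<1$, in~\cite{DRSVb} for $\gamma=1$ and in~\cite{MRV} for $\gamma>1$. The choice $h(x)=e^{-tx}$ shows that $\Omega(L)/Z$ is tight. For $\gamma<1$, the moments of $\hat Z'$ of order $p<\gamma^{-2}$ are bounded~\cite{Kah}, which gives the moment bound.

For $\gamma\ge1$ the function $x^p$ is concave. Take for $X'$ the dyadic branching random walk with $n=\lceil\log_2L\rceil$ generations and $N(0,\log2)$ steps, viewed as a step function. Its covariance is at most that of $X$ plus a constant, so $\E Z^p\le C\,\E Z'^p$. The walk $V=2n\log2-\sqrt2X'$ is in the boundary case. We have $Z'=2^{(2\gamma-1)n}W_n$, where $W_n$ is the sum of $e^{-\gamma V}$ over generation $n$.

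For $\gamma=1$, $\E(n^{1/2}W_n)^p$ is bounded for $p<1$~\cite[Theorem~1.5]{HS}. For $\gamma>1$ and $x\ge1$, $\P(n^{3\gamma/2}W_n\ge e^{\gamma x})\le C(1+x)e^{-x}$~\cite[Proposition~2.1]{Mad}. These give the moment bound in the remaining cases.
\end{proof}

To pass to a Gaussian field we read the coefficients in the opposite order. Define
\[
 \binom{F_n^*}{F_n}:=\M_{a_{n-1}}\cdots\M_{a_1}\binom11,
\]
and let $\E_n$ denote expectation given $a_1,\ldots,a_{n-1}$. It is known~\cite{CN}, \cite[Proposition~2 and Section~1.2]{LN} that almost surely, locally uniformly in the disc,
\begin{equation}\label{gaf}
 F_n\to F=e^{\gamma\cG},\qquad\log F_n=\E_n\log F.
\end{equation}
Here $\cG$ is a centred Gaussian analytic function with $\E\,\cG(z)\cG(w)=0$ and $\E\,\cG(z)\overline{\cG(w)}=-\log(1-z\bar w)$.

For $k\le n$, let $(E_{k,n},D_{k,n})$ be the second row of $\M_{a_{n-1}}\cdots\M_{a_k}$, so that
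\[
 F_n=D_{k,n}F_k+E_{k,n}F_k^*.
\]
Right multiplication by $\M_a$ sends a row $(E,D)$ to $(z(E-aD),D-\bar aE)$. By induction, $|E_{k,n}|<|D_{k,n}|$ on the closed disc. Multiplying $a_k,\ldots,a_{n-1}$ by a common phase $\zeta$ fixes $D_{k,n}$ and multiplies $E_{k,n}$ by $\zeta$. The laws of $F_n$ and $D_{k,n}$ are invariant under rotations of $z$.

The average of $\log|F_n|$ over $\zeta$ is $\log|F_kD_{k,n}|$. Also, $\log|F_k|$ is centred and independent of $D_{k,n}$. So~(\ref{gaf}) and Jensen's inequality give
\begin{equation}\label{convex}
 \E\,\Psi(D_{k,n})\le\E\,\Psi(F_kD_{k,n})\le\E\,\Psi(F)
\end{equation}
whenever $\Psi(f)$ is a convex functional of $\log|f|$ inside the disc.

A polynomial $f$ of degree at most $n$ without zeros in the disc satisfies
\begin{equation}\label{zerofree}
 |f(sz)|\ge s^n|f(z)|\qquad(|z|=1,\ 0\le s\le1),
\end{equation}
as one checks on each linear factor. For $e^{-1/k}\le s<1$ and $q>0$, (\ref{zerofree}) and~(\ref{mom}) give $\E|F_k(s)|^{2q}\ge c\,k^{\gamma^2q^2}$, while $\E|F(s)|^{2q}=(1-s^2)^{-\gamma^2q^2}$. Now apply~(\ref{convex}) to $\Psi(f)=|f(s)|^{2q}$. Since circular means increase with the radius, we get
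\begin{equation}\label{Dmom}
 \E|D_{k,n}(s)|^{2q}\le C\big(1+(k(1-s))^{-\gamma^2q^2}\big)\qquad(0\le s<1,\ n\ge k).
\end{equation}

\begin{lemma}\label{l:D}
Let $1\le k\le N$, let $r=e^{-1/N}$, and let $I$ be an arc of length $1/k$. The variables $\av{|D_{k,N}(re^{i\theta})|^2}_I/\Omega(N/k)$ are of order one, and they are bounded in $L^p$ for $0<p<p_*$.
\end{lemma}

\begin{proof}
Take $I=[0,1/k]$, and write $D=D_{k,N}$, $s=e^{-1/k}$ and $z=re^{i\theta}$. The process
\[
 X(u)=\sqrt2\,\Re\big(\cG(re^{iu/k})-\cG(s)\big)
\]
satisfies the hypothesis of Lemma~\ref{l:gauss} with $L=N/k$. Indeed, $|1-r^2e^{i(u-v)/k}|\asymp1/N+|u-v|/k$, while $|1-rse^{iu/k}|$ and $1-s^2$ are comparable to $1/k$. The corresponding integral is $Z=\av{|F(z)/F(s)|^2}_I$.

For every $p>0$, $\av{|f(z)/f(s)|^2}_I^p$ is convex in $\log|f|$. So~(\ref{convex}) gives $\E\av{|D(z)/D(s)|^2}_I^p\le\E Z^p$. By~(\ref{Dmom}), all positive moments of $|D(s)|$ are bounded. H\"older's inequality now gives the moment bound.

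For the lower bound, $|F_N|\le2|F_kD|$ gives
\[
 Z\le4\,\frac{|F_k(s)|^2}{|F(s)|^2}\,W,\qquad
 W:=\Big\langle\frac{|F_k(z)|^2}{|F_k(s)|^2}\,|D(z)|^2\,\frac{|F(z)|^2}{|F_N(z)|^2}\Big\rangle_I .
\]
By~(\ref{Dmom}) and Fatou's lemma, $\E_N|F(z)/F_N(z)|^2\le C$ and $\E|F(s)/F_k(s)|^2\le C$. The variable $\log|F(s)/F_k(s)|$ is centred, so the second bound shows that it is bounded in $L^1$. The factor in front of $W$ is therefore tight.

Next we show that $\E|F_k(z)/F_k(s)|^2\le C$ for $\theta\in I$. Choose a smooth compactly supported function $g$ equal to one on $[0,1]$. Since $\deg F_k<k$, the function $F_k(re^{i\theta})$ is the convolution of $F_k(se^{i\theta})$ with $\sum_ng(n/k)(r/s)^ne^{in\theta}$. By Poisson summation, this kernel is $O(k(1+k|\theta|)^{-m})$ on $[-\pi,\pi]$, for every $m$. By~(\ref{convex}) with $n=k$,
\[
 \E\Big|\frac{F_k(se^{it})}{F_k(s)}\Big|^2\le\Big(\frac{|1-s^2e^{it}|}{1-s^2}\Big)^{2\gamma^2}\le C(1+k|t|)^{2\gamma^2}.
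\]
Minkowski's inequality gives the claim.

Thus $\E(W\,|\,a_k,\ldots,a_{N-1})\le C\av{|D(z)|^2}_I$. It follows that $Z/\av{|D(z)|^2}_I$ is tight, and Lemma~\ref{l:gauss} completes the proof.
\end{proof}

We return to the polynomials of $\mu$. Put $R=e^{1/N}$ and
\[
 w_j(\theta):=|\varphi_{N-j}(Re^{i\theta})|^2\qquad(1\le j\le N).
\]
By~(\ref{zerofree}) applied to $\varphi^*_{N-j}$, we have $|\varphi_{N-j}(e^{i\theta})|^2\le w_j(\theta)$.

\begin{lemma}\label{l:w}
Let $k\le j\le\min(2k,N)$, and let $I$ be an arc of length $2\pi/k$. The variables $\av{w_j}_I/A(N/k)$ are of order one. For $0<p<p_*$, those with $k\ge k_0(p)$ are bounded in $L^p$.
\end{lemma}

\begin{proof}
The arc $I$ contains an arc of length $1/j$ and is covered by $13$ such arcs. So we may take $j=k$ and $|I|=1/k$. With $r=1/R$,
\[
 w_k(\theta)=R^{2(N-k)}\,\Pi\,|\Phi^*_{N-k}(re^{i\theta})|^2,\qquad\Pi:=\prod_{i=k}^{N-1}(1-|a_i|^2)^{-1}.
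\]
The variables $-\log(1-|a_i|^2)$ are independent exponentials with means $\gamma^2/i$. Hence $\Pi/(N/k)^{\gamma^2}$ is of order one. By~(\ref{mom}), any given moment of it is bounded once $k$ is large.

The transpose of $\M_\alpha$ is the conjugate of $\M_{\bar\alpha}$ by $\mathrm{diag}(z,1)$. So reversing the order of a product, and conjugating its coefficients, preserves its lower right entry. By~(\ref{coupling}), we obtain
\[
 \Phi^*_{N-k}=D_{k,N}+\eta E',
\]
where $|E'|\le|D_{k,N}|$ on the disc and $E'$ depends only on the $a_i$. Expanding the square shows that
\[
 1-|\cos\phi|\le\frac{\av{|\Phi^*_{N-k}(re^{i\theta})|^2}_I}{\av{|D_{k,N}(re^{i\theta})|^2}_I}\le4,
\]
where $\phi$ is uniformly distributed. Now use Lemma~\ref{l:D} and H\"older's inequality.
\end{proof}

Let $\mathcal I_k$ be the partition of the circle into $k$ equal arcs. The last lemma is a version of Luecking's criterion~\cite{Lue}.

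\begin{lemma}\label{l:toep}
For $p>0$ and $w\ge0$, we have $\Tr T_k(w)^p\le C\sum_{I\in\mathcal I_k}\av{w}_I^p$.
\end{lemma}

\begin{proof}
Let $\theta_I$ be the left end of $I$, and let $\deg f<k$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
 \sup_I|f|^2\le e^{2\pi}\sum_{m\ge0}\frac{(2\pi)^m}{m!}\,|k^{-m}\partial_\theta^mf(\theta_I)|^2 .
\]
The maps $J_m:f\mapsto(k^{-m-1/2}\partial_\theta^mf(\theta_I))_I$ are contractions, by the discrete Parseval identity. With $W=\mathrm{diag}(\av{w}_I)$, we get
\[
 T_k(w)\le e^{2\pi}\sum_m\frac{(2\pi)^m}{m!}J_m^*WJ_m.
\]
For $p\ge1$, use the triangle inequality for the Schatten norm. For $p<1$, use the subadditivity of $\Tr(\cdot)^p$ on positive matrices.
\end{proof}

\begin{proofof}{Theorem~\ref{t:small}}
Define
\[
 B_k:=\sum_{k<j\le\min(2k,N)}|\varphi_{N-j}\rangle\langle\varphi_{N-j}|,\qquad
 R_k:=\sum_{i\ge0}B_{2^ik}.
\]
By~(\ref{inverse}), $G^{-1}-R_k$ is positive and has rank $k$. Write $A=A(N/k)$.

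\emph{Lower bound on $\lambda_k$.} Fix $1/\kappa<p<p'<p_*$, and define $q$ by $1/p=1/p'+1/q$. For $k<N$, put $j_0=\min(2k,N)$, $n=N-j_0$ and $d=j_0-k$. Let $\chi_m^\pm$ be the orthonormal polynomials with coefficients $\pm\alpha_n,\pm\alpha_{n+1},\ldots$ By linearity of the recursion,
\[
 \varphi_{n+m}=\tfrac12(\varphi_n+\varphi_n^*)\chi_m^++\tfrac12(\varphi_n-\varphi_n^*)\chi_m^-\qquad(0\le m<d).
\]
Define $V_\pm c=\sum_{m<d}c_m\chi^\pm_m$ for $c\in\mathbb C^d$. On the circle,
\[
 \Big|\sum_{m<d}c_m\varphi_{n+m}\Big|^2\le w_{j_0}\big(|V_+c|^2+|V_-c|^2\big).
\]
The $d\times d$ matrix $[\langle\varphi_{n+m},\varphi_{n+m'}\rangle]$ has the same non-zero eigenvalues as $B_k$. We have just seen that it is at most $\sum_\pm V_\pm^*T_k(w_{j_0})V_\pm$.

For large $k$, Lemmas~\ref{l:w} and~\ref{l:toep} give $\E\Tr T_k(w_{j_0})^{p'}\le CkA^{p'}$. The polynomials $\chi^\pm_m$ with $m<d$ involve only the $a_i$ with $k<i<2k$. So~(\ref{inverse}), (\ref{jensen}) and~(\ref{mom}) give $\E\Tr(V_\pm V_\pm^*)^q\le Ck$. H\"older's inequality, for Schatten norms and then for the expectation, yields $\E\Tr B_k^p\le CkA^p$.

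Choose $\kappa'>1/p$ in~(\ref{reg}). The bounds for $B_{2^ik}$ then decrease geometrically in $i$. Summing as in Lemma~\ref{l:toep}, we find a $k_0$ such that
\begin{equation}\label{tail}
 \E\Tr R_k^p\le Ck\,A(N/k)^p\qquad(k_0\le k\le N).
\end{equation}

For $k\ge2k_0$ and $k'=\lfloor k/2\rfloor$, Weyl's inequality gives $\lambda_k^{-1}\le(\Tr R_{k'}^p/k')^{1/p}$. For $k<2k_0$ and $N\ge k_0$ we use
\[
 \lambda_k^{-1}\le\|R_{k_0}\|+\sum_{j\le k_0}\oint w_j
\]
together with Lemma~\ref{l:w}. The finitely many cases $N<k_0$ are trivial. Hence $1/(A\lambda_k)$ is tight.

\emph{Upper bound on $\lambda_k$.} Let $k_1\le k\le N/2$, where $k_1$ is a large constant. The dilation $f(z)\mapsto f(Rz)$ has norm at most $e$ on polynomials of degree less than $N$. It turns $B_k$ into the integral operator on the circle with kernel
\[
 \mathcal B(\theta,\theta')=\sum_{k<j\le2k}\varphi_{N-j}(Re^{i\theta})\overline{\varphi_{N-j}(Re^{i\theta'})}.
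\]
Put $u=w_k+w_{2k}$ and $v=k^{-1}\sum_{k<j\le2k}w_j$. The Christoffel--Darboux formula reads
\[
 \sum_{m<n}\varphi_m(z)\overline{\varphi_m(z')}
 =\frac{\varphi_n^*(z)\overline{\varphi^*_n(z')}-\varphi_n(z)\overline{\varphi_n(z')}}{1-z\bar z'},
\]
and $|\varphi_n^*|\le|\varphi_n|$ outside the disc. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{CD}
 |\mathcal B(\theta,\theta')|^2\le\min\Big(k^2v(\theta)v(\theta'),\ \frac{4u(\theta)u(\theta')}{|e^{i\theta}-e^{i\theta'}|^2}\Big).
\end{equation}

Call $I\in\mathcal I_k$ \emph{good} if $\av{v}_I\ge\delta A$ and $\av{u+v}_I\le A/\delta$. We claim that this has probability close to one for small $\delta$, uniformly in $k$ and $N$.

By Lemma~\ref{l:w} and Markov's inequality, with high probability at least half of the indices $j$ have $\av{w_j}_I\ge2\delta A$. This gives the first condition. For the second, the recursion and~(\ref{mom}) give
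\[
 \E(w_{j-1}\,|\,\alpha_0,\ldots,\alpha_{N-j-1})\le R^2(1+C/k)\,w_j\qquad(k<j\le2k).
\]
Hence $\E(u+v\,|\,\alpha_0,\ldots,\alpha_{N-2k-1})\le Cw_{2k}$, and Lemma~\ref{l:w} applies to $w_{2k}$.

So, given $\epsilon$, we can fix $\delta$ such that at least half of the arcs are good with probability at least $1-\epsilon$. On this event, let $Q$ be the compression of $\mathcal B$ to the union of the good arcs. It is positive and has rank at most $k$. By~(\ref{CD}),
\[
 \Tr Q\ge\frac{k\delta A}2,\qquad
 \Tr Q^2\le\sum_{I,I'}\frac{C(A/\delta)^2}{(1+d(I,I'))^2}\le\frac{CkA^2}{\delta^2}.
\]
The eigenvalues below $\delta A/4$ account for at most half of the trace. By the Cauchy--Schwarz inequality, at least $c\delta^4k$ eigenvalues lie above this level. Since $G^{-1}\ge B_k$, the matrix $G^{-1}$ has at least $c\delta^4k$ eigenvalues that are not smaller than $\delta A/(4e^2)$.

For an arbitrary $k\le N/2$, apply this with $k'=\max(k_1,\lceil k/(c\delta^4)\rceil)$ in place of $k$. If $k'\le N/2$, then~(\ref{reg}) gives $A\lambda_k\le C(\epsilon)$ with probability at least $1-\epsilon$. Otherwise $N/k$ is bounded in terms of $\epsilon$, and $\lambda_k\le2$ because $\Tr G=N$. This proves the first statement.

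\emph{The limit measure.} By~(\ref{tail}), the expected number of eigenvalues below $1/A(N/k)$ is at most $Ck$ for $k\ge k_0$. By the first statement, the expected number below $C/A(N/k)$ is at least $k/2$. Take $k=\lfloor N/L\rfloor$ with $L\ge2$, and let $N\to\infty$ in Theorem~\ref{t:as}. We get
\[
 \nu_{\beta,1}\big([0,c/A(L)]\big)\le\frac CL,\qquad\nu_{\beta,1}\big([0,C/A(L)]\big)\ge\frac1{2L}.
\]
Solving for $L$ gives~(\ref{edge}).
\end{proofof}

\section{Convergence in law}\label{s:law}

In this section $\beta\ge2$, so that $\gamma\le1$. The limit is built from two random measures on the circle. The first is the chaos of $|F|^2$,
\begin{equation}\label{omega}
 \omega:=\frac{2\,\Gamma(1+\gamma^2)}{\Gamma(1+2\gamma^2)}\,
 \lim_{r\to1}\,n_r\,(1-r^2)^{\gamma^2}|F(re^{i\theta})|^2\,\frac{\rd\theta}{2\pi}.
\end{equation}
Here $n_r=1$ for $\gamma<1$, and $n_r=|\log(1-r^2)|^{1/2}$ for $\gamma=1$. The limit exists weakly in probability; see~\cite[Proposition~3]{LN} for $\gamma<1$ and~\cite{DRSVb,JS} for $\gamma=1$.

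For the second measure, let $\tilde\mu$ be the probability measure with Verblunsky coefficients $a_1,a_2,\ldots$, and put
\[
 \varrho_N:=\prod_{j<N}(1-|a_j|^2),\qquad\sigma:=\Big(\lim_{N\to\infty}N^{-\gamma^2}\varrho_N^{-1}\Big)\tilde\mu .
\]
The scalar limit exists in $(0,\infty)$ almost surely, by the convergence of a series of independent centred variables. Chhaibi and Najnudel~\cite{CN} proved that, for $\beta\ge2$, $\sigma$ has the law of a constant multiple of the Gaussian chaos with the same parameter as $\omega$. In particular it has no atoms; for $\gamma=1$ see~\cite{DRSVa}. For $\beta>2$ it is a constant multiple of the chaos of $|F|^{-2}$~\cite[Corollary~3]{LN}.

Let $\cH^{(L)}:L^2(\sigma)\to L^2(\omega)$ be the integral operator with kernel
\begin{equation}\label{cesaro}
 \sum_{i=0}^{L-1}\Big(1-\frac{i+1}L\Big)(z\bar w)^i.
\end{equation}
These kernels are the Ces\`aro means of the Cauchy kernel $1/(1-z\bar w)$.

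\begin{theorem}\label{t:law}
Let $\beta\ge2$. As $L\to\infty$, the operators $\cH^{(L)}$ converge in norm, in probability, to a compact operator $\cH$ of infinite rank. Let $s_1\ge s_2\ge\cdots$ be its singular values. For every fixed $k$,
\[
 A(N)\,(\lambda_1,\ldots,\lambda_k)\to(s_1^{-2},\ldots,s_k^{-2})
\]
in law, and in probability in the coupling~(\ref{coupling}). In particular, for a Haar unitary, $N^2\lambda_1/\sqrt{\log N}$ converges in law to $\|\cH\|^{-2}$.
\end{theorem}

\begin{proof}
Let $P=\Phi_N$ be the monic polynomial with zeros $z_1,\ldots,z_N$, and put
\[
 \omega_N:=|P|^2\frac{\rd\theta}{2\pi},\qquad\sigma_N:=\sum_j\frac{\delta_{z_j}}{\mu_j|P'(z_j)|^2}.
\]
We first identify $\sigma_N$, by the familiar reversal of the coefficients (compare~\cite{KN}). The polynomial $P/(z-z_j)$ is monic of degree $N-1$. Its inner product with $\Phi_{N-1}$ in $L^2(\mu)$ gives $\mu_jP'(z_j)\overline{\Phi_{N-1}(z_j)}=\varrho_N$. Therefore $\tilde\mu_N:=\varrho_N\sigma_N$ satisfies
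\begin{equation}\label{dual}
 \tilde\mu_N(\{z_j\})=\frac{\Phi_{N-1}(z_j)}{P'(z_j)}=\mu_j|\varphi_{N-1}(z_j)|^2 .
\end{equation}
Put $b_n=\Phi_n/\Phi_n^*$. Partial fractions give
\[
 \int\frac{w+z}{w-z}\,\rd\tilde\mu_N(w)=1-\frac{2z\Phi_{N-1}}P=\frac{1+\eta zb_{N-1}}{1-\eta zb_{N-1}}.
\]
Since $b_{n+1}=(zb_n-\bar\alpha_n)/(1-\alpha_nzb_n)$, the Schur parameters of $\eta b_{N-1}$ are $a_1,\ldots,a_{N-1},\eta$. By Geronimus' theorem~\cite{Sim}, these are the Verblunsky coefficients of $\tilde\mu_N$.

It follows that $\tilde\mu_N$ and $\tilde\mu$ have the same moments of order less than $N$, and that $P=zF_N^*-\bar\eta F_N$. Consequently, weakly in probability,
\begin{equation}\label{weak}
 N^{-\gamma^2}\sigma_N\to\sigma,\qquad\omega_N/\Omega(N)\to\omega .
\end{equation}
For $\beta>2$, the second limit is~\cite[Theorem~1]{LN}, with $\E|P(1)|^2=2\prod_{j<N}\frac{j+2\gamma^2}{j+\gamma^2}$. For $\beta=2$, it is Lemma~\ref{l:crit} below.

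Let $\cH_N:L^2(\sigma_N)\to L^2(\omega_N)$ have the kernel $1/(1-z\bar w)$. By Lagrange interpolation, $g\mapsto P\,\cH_Ng$ is unitary from $L^2(\sigma_N)$ onto the polynomials of degree less than $N$ with the norm of $L^2(\mu)$. Let $g_j$ be the preimage of $\varphi_{N-j}$. Then
\[
 \cH_N=\sum_{j=1}^N|\varphi_{N-j}/P\rangle\langle g_j| .
\]
By~(\ref{inverse}), the singular values of $\cH_N$ are the $\lambda_j^{-1/2}$, and the part of the sum with $j>k$ has norm $\|R_k\|^{1/2}$. The recursion and~(\ref{dual}) also give
\[
 |g_j|^2\sigma_N=|\varphi_{N-j}|^2\mu\le c_j\,\tilde\mu_N,\qquad c_j:=\prod_{i<j}\frac{1+|a_i|}{1-|a_i|}.
\]

Let $\cH_N^{(L)}$ have the kernel~(\ref{cesaro}), between the same spaces. Writing $z$ and $w$ for the unitary multiplication operators, we have
\[
 \cH_N-\cH_N^{(L)}=\frac1L\sum_{l<L}z^l\,\cH_N\,w^{-l}.
\]
This average does not increase norms. By the Cauchy--Schwarz inequality, it sends $|f\rangle\langle g|$ to an operator of norm at most $\|f\|_{L^2(\omega_N)}(\|T_L(|g|^2\sigma_N)\|/L)^{1/2}$. Hence, for $N\ge L$,
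\[
 \|\cH_N-\cH_N^{(L)}\|\le\|R_k\|^{1/2}+\Big(\frac{\|T_L(\tilde\mu)\|}L\Big)^{1/2}\sum_{j\le k}c_j^{1/2}\|\varphi_{N-j}\|.
\]

By~(\ref{tail}) and~(\ref{reg}), $\E\|R_k\|^p\le Ck^{1-\kappa'p}A(N)^p$, with $\kappa'p>1$. For fixed $j$, $\|\varphi_{N-j}\|^2/A(N)$ is tight by Lemma~\ref{l:w}. As $\tilde\mu$ has no atoms, Wiener's lemma gives $\Tr T_L(\tilde\mu)^2=o(L^2)$ almost surely. Choosing first $k$ and then $L$, we obtain for every $\delta>0$
\begin{equation}\label{approx}
 \lim_{L\to\infty}\limsup_{N\to\infty}\P\big(\|\cH_N-\cH_N^{(L)}\|>\delta A(N)^{1/2}\big)=0 .
\end{equation}

The singular values of an operator with a fixed trigonometric polynomial as kernel depend continuously on finitely many moments of the two measures. By~(\ref{weak}), those of $A(N)^{-1/2}\cH_N^{(L)}$ converge in probability to those of $\cH^{(L)}$. The same holds for differences of two such operators.

Therefore~(\ref{approx}) shows that $(\cH^{(L)})_L$ is Cauchy in norm, in probability. Its limit $\cH$ is compact. A second use of~(\ref{approx}) gives $(A(N)\lambda_k)^{-1/2}\to s_k$ in probability. By Theorem~\ref{t:small}, $s_k>0$ almost surely.
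\end{proof}

The proof used one fact which remains to be shown for $\beta=2$. The corresponding statement for the derivative martingale is proved in~\cite{LNPZ}. We need the square of the polynomial itself, and for this exponent the recursion gives a short argument.

\begin{lemma}\label{l:crit}
For $\beta=2$, $N^{-1}\sqrt{\log N}\,\omega_N\to\omega$ weakly in probability.
\end{lemma}

\begin{proof}
It suffices to test against a real trigonometric polynomial $g$. Fix $\epsilon\le1/3$ with $1/\epsilon$ an integer, and put $m=\lfloor\epsilon N\rfloor$. The constants $C$ may depend on $g$ and $\epsilon$. We treat two cases together:
\[
 \text{(a)}\ \ r=1,\ \ m\le n\le N;\qquad\qquad\text{(b)}\ \ r=e^{-1/N},\ \ n\ge m .
\]
All polynomials are evaluated at $z=re^{i\theta}$, and a prime denotes evaluation at $z'=re^{i\theta'}$. Put
\[
 h=|F_m|^2,\qquad v_n=|F_n|^2+r^2|F_n^*|^2,\qquad\xi_n=F_n^*\overline{F_n}.
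\]
In both cases, (\ref{Dmom}) and~(\ref{zerofree}) give $\E_m|F_n|^4\le Ch^2$. The recursion gives
\begin{align*}
 |F_{n+1}|^2&=|F_n|^2+|a_n|^2r^2|F_n^*|^2-2\Re(a_nz\xi_n),\\
 |F^*_{n+1}|^2&=r^2|F_n^*|^2+|a_n|^2|F_n|^2-2\Re(a_nz\xi_n),\\
 \xi_{n+1}&=z\xi_n-\bar a_nv_n+\bar a_n^2\,\overline{z\xi_n}.
\end{align*}

Let $x_n=\E_m(\xi_n\bar\xi_n')$, $e_n=\E_m(v_nv_n')$ and $u=z\bar z'$. By rotation invariance of $a_n$,
\[
 x_{n+1}=ux_n+\frac{e_n}{n+1}+O(n^{-2}hh'),\qquad
 |e_n|\le Chh',\qquad|e_{n+1}-e_n|\le\frac{Chh'}N .
\]
In both cases $\sum_{j=m}^nr^{2(n-j)}/j\le CN/n$. Iterate the relation for $x_n$, and estimate the sum $\sum_ju^{n-1-j}e_j/(j+1)$ once directly and once by parts. This gives
\[
 |x_n-u^{n-m}x_m|\le\frac{CN}n\,\frac{hh'}{1+N|e^{i\theta}-e^{i\theta'}|}.
\]
For $Y_n=\oint gz\xi_n$ we conclude that
\[
 \E_m|Y_n|^2\le\Big|\oint gz^{n-m+1}\xi_m\Big|^2+\frac{CN}n\,\cE,\qquad
 \cE:=\oint\!\!\oint\frac{hh'}{1+N|e^{i\theta}-e^{i\theta'}|}.
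\]
For large $N$, the first term vanishes when $n\ge3m$, because $\xi_m$ has degree less than $m$ in $\theta$. Its sum over $m\le n<3m$ is at most $CN\cE$, by the usual bound on the Dirichlet kernel. Hence
\begin{equation}\label{Y}
 \E_m|Y_N|^2\le C\cE\ \text{ in case (a)},\qquad
 \sum_{n\ge m}\frac{\E_m|Y_n|^2}n\le C\cE\ \text{ in case (b)}.
\end{equation}

We now bound $\cE$. By Lemma~\ref{l:D} with $k=1$, and by~(\ref{zerofree}), $\|F_m\|^2\sqrt{\log m}/m$ is tight. By~\cite{CMN}, the maximum of $\log|zF_m^*\pm\bar\eta F_m|$ on the circle is $\log m-\frac34\log\log m$ up to a tight error. So $(\max h)(\log m)^{3/2}/m^2$ is tight. Splitting the integral at $N|e^{i\theta}-e^{i\theta'}|=\log N$, we get
\[
 \cE\le C\|F_m\|^2\Big(\frac{\log\log N}N\max h+\frac{\|F_m\|^2}{\log N}\Big)=o\Big(\frac{N^2}{\log N}\Big)
\]
in probability. In case (a), (\ref{Y}) now shows that $Y_N\sqrt{\log N}/N\to0$ in probability.

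In case (b), put $Z=\oint g|F|^2$. By~(\ref{gaf}), $F_n(z)\to F(z)$ in every $L^q$. Averaging over a common phase of $a_n,a_{n+1},\ldots$ and using~(\ref{Dmom}), we find
\[
 \E_n|F|^2=d_n|F_n|^2+\tilde d_n|F_n^*|^2
\]
with non-random $0\le\tilde d_n\le d_n\le C$. The martingale increments of $Z$ are therefore
\[
 \E_{n+1}Z-\E_nZ=-2(d_{n+1}+\tilde d_{n+1})\Re(a_nY_n)+(|a_n|^2-\E|a_n|^2)\,O\Big(\oint|F_n|^2\Big).
\]
By~(\ref{Y}), $\E_m(Z-\E_mZ)^2\le C\cE+C(\oint h)^2/N\le C\cE$. So $(Z-\E_mZ)\sqrt{\log N}/N\to0$ in probability.

The polynomials $F_m$ and $F_m^*$ have degree less than $\epsilon N$. Moving from radius $r$ to radius one changes each of them by at most $\epsilon\|F_m\|$ in norm. Thus
\[
 \E_mZ=(d_m+\tilde d_m)\Big(\oint g\,|F_m(e^{i\theta})|^2+O(\epsilon)\|F_m\|^2\Big),
\]
where the implied constant depends only on $g$. Taking $g=1$ and expectations gives
\[
 \frac1{1-r^2}=(d_m+\tilde d_m)\,\frac{m+1}2\,(1+O(\epsilon)).
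\]
By~(\ref{omega}), $(1-r^2)\sqrt{\log N}\,Z\to\int g\,\rd\omega$ in probability. Take $N=m/\epsilon$, let $m\to\infty$, and then let $\epsilon\to0$. We obtain
\[
 \frac{2\sqrt{\log m}}m\oint g\,|F_m(e^{i\theta})|^2\to\int g\,\rd\omega
\]
in probability. On the unit circle $|P|^2=2|F_N|^2-2\Re(\eta z\xi_N)$, and case (a) has shown that the last term is negligible.
\end{proof}

\end{document}
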